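\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HTV}{\mathrm{HTV}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\He}{\mathrm{H}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Representer Theorems for Learning in the Plane with Hessian-Schatten Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-Schatten total variation (HTV) was proposed as a convex substitute for the number of linear regions of a learned mapping. We determine in what sense this holds in the plane, the only dimension above one in which the HTV controls point values. For any $M$ sample locations, we find $M$ continuous and piecewise-linear (CPWL) functions, on a common partition with $O(M)$ regions, whose span interpolates all labels with the least possible HTV up to a universal factor. This solves Whitney's linear extension problem for the Hessian in the plane at the critical exponent $1$, first for finite sets and then for arbitrary ones. Next, we reach the factor $1+\varepsilon$ on an explicit, label-independent partition with $O(M\varepsilon^{-8})$ regions. No constant depends on the positions of the samples. Finally, we prove that an exact solution is never CPWL unless it is affine, and that order $M\varepsilon^{-1/2}/\log(1/\varepsilon)$ regions can be necessary.
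\end{abstract}

\textbf{Key words:} Hessian-Schatten total variation, representer theorem, linear regions, Whitney extension problem, supervised learning.

\section{Introduction}
Let $X=\{x_1,\ldots,x_M\}\subset\R^d$ be a set of $M\ge2$ sample locations with labels $y_1,\ldots,y_M\in\R$. A regularized learning scheme selects its mapping by solving
\begin{equation}\label{Eq:Learning}
\min_f\ \sum_{m=1}^M E\big(f(x_m),y_m\big)+\lambda\,\mathcal R(f),
\end{equation}
with a loss $E\ge0$ and a weight $\lambda>0$. For kernel methods, a representer theorem places the solution in an $M$-dimensional space that depends on $X$ alone \cite{KW}.

Aziznejad, Campos, and Unser \cite{ACU} introduced the Hessian-Schatten total variation (HTV) to measure the complexity of learned mappings. They showed that, on continuous and piecewise-linear (CPWL) functions, it is a weighted $\ell_1$ norm of the changes of slope. They therefore interpreted it as a convex relaxation of the number of linear regions. This suggests that, for $\mathcal R=\HTV$, Problem \eqref{Eq:Learning} has CPWL solutions with about $M$ regions. That is true for $d=1$ \cite{MvdG}. For $d\ge3$ the problem degenerates, because narrow spikes fit any labels at an arbitrarily small cost \cite{ABC}. The remaining case is the plane. There, existing algorithms search among the CPWL functions on a regular grid \cite{CAU} or on a Delaunay triangulation \cite{PGU}.

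Abstract representer theorems express solutions through the extreme points of the unit ball of $\mathcal R$ \cite{Boyer,BC}. Along these lines, Ambrosio, Aziznejad, Brena, and Unser \cite{AABU} proved that CPWL functions are dense in energy in the plane. Ambrosio, Brena, and Conti \cite{ABC} extended this to all dimensions, showed that circular cones are extreme points, and proved the existence of minimizers for $d=2$. These results do not bound the number of regions that a data set requires, and they give no guarantee for a finite-dimensional search space.

The existence of a good $M$-dimensional search space is also a form of Whitney's extension problem: is there a \emph{linear} interpolation scheme that minimizes the $L_r$ norm of the Hessian up to a factor independent of $X\subset\R^2$? For $r>2$, the answer is positive by the work of Israel \cite{Israel}, Shvartsman \cite{Shv}, and Fefferman, Israel, and Luli \cite{FIL}. The range $1<r<2$ was studied by Carruth and Israel \cite{CI}, and a solution was recently announced \cite{Planar}. The HTV is the endpoint $r=1$. There, functions have no uniform modulus of continuity, the maximal theorem is unavailable, and linear extension is known to fail in the classical trace problem \cite{Peetre}.

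In this paper, we prove the following statements for functions on $\R^2$.
\begin{enumerate}
\item For every $X$, some linear interpolation scheme is optimal for the HTV up to a universal factor. Its outputs are CPWL with $O(M)$ regions (Theorem \ref{Thm:Linear}). Consequently, every subset of the plane admits a bounded linear extension operator (Corollary \ref{Cor:Whitney}).
\item The factor $1+\varepsilon$ is attained, for all labels, on a single partition with $O(M\varepsilon^{-8})$ regions (Theorem \ref{Thm:Eps}).
\item The factor $1$ is never attained by a nonaffine CPWL function, and a polynomial dependence on $1/\varepsilon$ is unavoidable (Theorem \ref{Thm:Lower}).
\end{enumerate}

The main new tool is a Hardy-type inequality, valid for every finite set, which we obtain by following rays inside Voronoi cells. Several other ideas are borrowed. The reduction of second-order extension to a selection of gradients goes back to Brudnyi and Shvartsman \cite{BS}. The passage from Lipschitz extension to $\ell_1$ estimates by a minimax argument comes from graph sparsification \cite{Moitra,MM}. The compression of empty scales is standard in mesh generation \cite{BEG}. The constant $4\pi$, the use of cones as optimal spikes, and the alignment of creases with the Hessian are taken from \cite{AABU,ABC}. The angle condition behind Theorem \ref{Thm:Lower} is a counterpart of the orthogonality rule for optimal trusses \cite{Michell}.

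Section \ref{sec:prelim} collects the background. Section \ref{sec:geometry} describes the geometry of a sample set. Section \ref{sec:main} states the representer theorems, and Section \ref{sec:usage} applies them. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
The input domain is $\R^2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $a\approx b$ means $cb\le a\le Cb$. We write $D(z,r)$ for an open disc and $e_\theta=(\cos\theta,\sin\theta)$.

\subsection{Functions of Bounded HTV}
Let $\BH$ be the space of functions whose Hessian $\He\{f\}$ is a finite measure. These functions are continuous \cite{Demengel}. We denote by $\mu_f$ the variation measure of $\He\{f\}$ for the Schatten-$1$ norm, and set $\HTV(f)=\mu_f(\R^2)$. This is the seminorm $\HTV_1$ of \cite{ACU}. The other Schatten norms satisfy $\HTV_p\le\HTV\le2\,\HTV_p$. In the plane, the HTV is invariant under dilations.

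We use three standard estimates (see \cite{Demengel,AABU,ABC}). First, let $D$ be a bounded convex open set whose diameter is at most $20$ times its inradius. Averaging Taylor's formula over an inscribed disc gives an affine $P$ with
\begin{equation}\label{Eq:Sup}
\sup_{\overline D}|f-P|\le C\mu_f(D).
\end{equation}
Second, let $D$ be an open square of side $r$ or an open annulus of radii $r$ and $2r$. Poincar\'e's inequality gives an affine $P$ with
\begin{equation}\label{Eq:Poincare}
\int_D\big(r^{-2}|f-P|+r^{-1}|\nabla(f-P)|\big)\dd z\le C\mu_f(D).
\end{equation}
Third, if $f\in\BH$ has compact support, then
\begin{equation}\label{Eq:4pi}
4\pi|f(z)|\le\HTV(f),\qquad z\in\R^2.
\end{equation}
Indeed, for smooth $f$, the radial and tangential diagonal entries of the Hessian about $z$ have integrals $2\pi f(z)$ and $-2\pi f(z)$.

The \emph{truncated cone} of radii $0\le r<R$ equals $1$ up to radius $r$, vanishes beyond radius $R$, and is affine in the radius in between. Its HTV is $4\pi R/(R-r)$.

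Finally, the least complexity of a label vector $y:X\to\R$ is
\[
\|y\|_X=\inf\{\HTV(f): f\in\BH,\ f|_X=y\}.
\]
By \eqref{Eq:Sup}, this seminorm vanishes exactly on the restrictions of affine functions.

\subsection{CPWL Functions and Meshes}
A continuous function is CPWL with $N$ regions if it is affine on each cell of a partition of $\R^2$ into $N$ convex, possibly unbounded, polygons. A \emph{crease} is a common side of two regions across which the gradient jumps. By planarity, there are at most $3N$ creases. By \cite{ACU}, for every $p$,
\begin{equation}\label{Eq:CPWL}
\HTV_p(f)=\sum_{\text{creases }e}|\text{jump of }\nabla f\text{ across }e|\cdot\operatorname{length}(e).
\end{equation}

A \emph{mesh} $\Gamma$ of size $n$ is a plane graph with straight bounded edges that has $n$ vertices and edges in total. We denote by $\mathcal S(\Gamma)$ the vector space of continuous functions that are locally affine off $\Gamma$. Vertical cuts from the vertices split the faces of $\Gamma$ into $O(n)$ convex polygons. Hence, the members of $\mathcal S(\Gamma)$ are CPWL on a common partition with $O(n)$ regions. They all have finite HTV.

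\subsection{Whitney Squares}
Let $\delta(z)=\dist(z,X)$. Let $\mathcal W$ be the family of maximal closed dyadic squares $Q$ with $\dist(Q,X)\ge10\,\ell(Q)$, where $\ell(Q)$ is the side length. These squares tile $\R^2\setminus X$, and $10\,\ell(Q)\le\delta\le23\,\ell(Q)$ on $Q$. The sides of touching squares differ by a factor of at most $2$. The open concentric squares $Q^*$ of side $9\ell(Q)$ have bounded overlap, and $\delta\approx\ell(Q)$ on $Q^*$.

For affine $P$, we set $|P|_Q=\sup_Q|P|$. Then $|P|_Q\approx|P(z)|+\ell(Q)|\nabla P|$ whenever $\dist(z,Q)\le C\ell(Q)$. For $g\in\BH$, let $P_Qg$ be an affine function given by \eqref{Eq:Sup} on $Q^*$. If $Q$ and $Q'$ touch, then $Q\subset Q'^*$ and so
\begin{equation}\label{Eq:Touch}
|P_Qg-P_{Q'}g|_Q\le C\big(\mu_g(Q^*)+\mu_g(Q'^*)\big).
\end{equation}

For $\eta\in\{1,\frac12,\frac14,\ldots\}$, split every $Q\in\mathcal W$ into \emph{tiles}, which are squares of side $\eta\,\ell(Q)$. Join the center of each tile to all the tile corners on its boundary. This gives a conforming triangulation $\mathcal T_\eta$ of $\R^2\setminus X$ with finitely many shapes of triangles. Let $F$ be continuous and affine on each triangle. By \eqref{Eq:CPWL}, for every edge $e$ and every affine $P$,
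\begin{equation}\label{Eq:Edge}
\mu_F(e)\le C\max\{|F(z)-P(z)|: z\text{ is a vertex of a triangle containing }e\}.
\end{equation}

\subsection{Lipschitz Extension on Planar Graphs}\label{subsec:LN}
Consider a finite connected planar graph with positive edge lengths, and give its vertex set $\mathcal V$ the shortest-path metric. Lee and Naor \cite{LN} proved that every $1$-Lipschitz map from a nonempty subset $Y\subset\mathcal V$ to a Banach space has a $C$-Lipschitz extension to $\mathcal V$, with $C$ absolute.

Apply this to the isometric embedding of $Y$ into its Lipschitz-free space. We obtain real weights $\omega(v,v')$ such that
\[
(\mathrm{Ext}_Yh)(v)=\sum_{v'\in Y}\omega(v,v')\,h(v')
\]
extends every map $h$ from $Y$ to any normed space, with $\operatorname{Lip}(\mathrm{Ext}_Yh)\le C\operatorname{Lip}(h)$.

\section{The Geometry of a Sample Set}\label{sec:geometry}
The distances between samples may span arbitrarily many scales. We first identify the scales that matter. For each nonempty $S\subset X$, fix a point $c_S\in S$ and put
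\[
r_S=\operatorname{diam}S,\qquad R_S=\dist(S,X\setminus S),\qquad R_X=+\infty.
\]

\begin{definition}
Let $K\ge1$ be an integer and $A=2^{K+1}$. We call $S$ a \emph{$K$-cluster} if $R_S\ge A^5r_S$. Its \emph{$K$-hole} is
\[
H_S=\{z: A^2r_S\le|z-c_S|<R_S/A^2\}.
\]
The \emph{core} $\mathcal C_K$ is the set of $Q\in\mathcal W$ such that $Q^*$ is contained in no $K$-hole.
\end{definition}

Singletons and $X$ itself are clusters. Thus, the holes include a disc around each sample and a neighborhood of infinity.

\begin{theorem}\label{Thm:Geometry}
For every finite $X$ and every $K\ge1$, the following hold.
\begin{enumerate}
\item {\bf Size.} The core $\mathcal C_K$ has at most $CKM$ squares.
\item {\bf Flattening.} For every $f\in\BH$, there is $g\in\BH$ that agrees with $f$ on $X$, is affine on each $K$-hole, and satisfies $\HTV(g)\le(1+C/K)\HTV(f)$.
\item {\bf Hardy inequality.} For any $g_1,\ldots,g_k\in\BH$, there are points $\xi(Q)\in X$, $Q\in\mathcal C_1$, with $\dist(\xi(Q),Q)\le C\ell(Q)$ and
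\begin{equation}\label{Eq:Hardy}
\sum_{Q\in\mathcal C_1}\sum_{i=1}^k\big|(g_i-P_Qg_i)(\xi(Q))\big|\le C\sum_{i=1}^k\HTV(g_i).
\end{equation}
\end{enumerate}
\end{theorem}

We prove this in Appendix \ref{App:Geometry}. Item 3 ties each local affine model to an actual sample. It takes the place of the H\"older continuity that is available when the Hessian lies in $L_r$ with $r>1$.

\section{Representer Theorems}\label{sec:main}
\subsection{A Linear Scheme}
Our first main result is the analogue of the kernel representer theorem.

\begin{theorem}\label{Thm:Linear}
For any distinct $x_1,\ldots,x_M\in\R^2$, there are a mesh $\Gamma$ of size at most $CM$ and functions $\varphi_1,\ldots,\varphi_M\in\mathcal S(\Gamma)$ such that, for every $y\in\R^M$, the function $Ty=\sum_my_m\varphi_m$ satisfies
\[
Ty(x_m)=y_m\quad(m=1,\ldots,M),\qquad\HTV(Ty)\le C\|y\|_X.
\]
\end{theorem}

The order $M$ is optimal, since collinear samples with alternating labels require $M-1$ regions. Because the constant does not depend on $X$, we can also pass to infinite sets.

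\begin{corollary}\label{Cor:Whitney}
For every set $\Sigma\subset\R^2$, there is a linear map $T:\BH|_\Sigma\to\BH$ such that $T(f|_\Sigma)=f$ on $\Sigma$ and $\HTV(T(f|_\Sigma))\le C\,\HTV(f)$ for all $f\in\BH$.
\end{corollary}

Both statements are proved in Appendix \ref{App:Linear}. By the equivalence of Schatten norms, they hold for every $\HTV_p$.

\subsection{Nearly Exact Solutions}
If we give up linearity, the factor can be brought arbitrarily close to $1$, while the number of regions stays proportional to $M$.

\begin{theorem}\label{Thm:Eps}
For every $X$ and every $\varepsilon\in(0,1)$, there is a mesh $\Gamma_\varepsilon$ of size at most $CM\varepsilon^{-8}$ with the following property. For every $f\in\BH$, some $F\in\mathcal S(\Gamma_\varepsilon)$ satisfies
\[
F|_X=f|_X,\qquad\HTV(F)\le(1+\varepsilon)\HTV(f).
\]
\end{theorem}

The mesh is constructed explicitly in Appendix \ref{App:Eps}. Here the choice $p=1$ matters, because \eqref{Eq:CPWL} does not depend on $p$.

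\subsection{Exact Solutions}
The last theorem shows that one cannot take $\varepsilon=0$ for any nonaffine data.

\begin{theorem}\label{Thm:Lower}
The following hold.
\begin{enumerate}
\item Let $g$ be a nonaffine CPWL function and $X$ a finite set. Then $\|g|_X\|_X<\HTV(g)$. Hence, whatever the loss and $p$, the function $g$ does not solve \eqref{Eq:Learning} with $\mathcal R=\HTV_p$.
\item Let $0<\varepsilon<c$ and $M\ge C\log(1/\varepsilon)$. There are labels $y$ on a set $X$ of at most $M$ points such that every CPWL interpolant $g$ with $\HTV(g)\le(1+\varepsilon)\|y\|_X$ has at least
\[
\frac{cM}{\sqrt\varepsilon\,\log(1/\varepsilon)}
\]
regions.
\end{enumerate}
\end{theorem}

Appendix \ref{App:Lower} contains the proof. For Item 1, we show that a convex and a concave crease must meet somewhere at an acute angle, and that such a junction can always be improved.

\section{Illustrations of Usage}\label{sec:usage}
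Consider first \eqref{Eq:Learning} with $\mathcal R=\HTV$ and any nonnegative loss. Theorems \ref{Thm:Linear} and \ref{Thm:Eps} leave the fitted values unchanged. Therefore, restricting the search to $\mathcal S(\Gamma_\varepsilon)$ multiplies the infimum by at most $1+\varepsilon$. Restricting it to the span of $\varphi_1,\ldots,\varphi_M$ multiplies it by at most $C$. On both spaces, \eqref{Eq:CPWL} is the $\ell_1$ norm of a linear function of the parameters. In particular, $\|y\|_X$ is computed within a factor $1+\varepsilon$ by a linear program with $O(M\varepsilon^{-8})$ variables and constraints. Moreover, there are $O(M)$ linear forms $L_j$, depending only on $X$, with $\|y\|_X\approx\sum_j|L_j(y)|$.

Next, a triangulation whose vertices are just the samples offers no such guarantee. Put the label $0$ at $(-1,0)$, $(1,0)$, and $(0,1)$, and the label $1$ at $(0,\eta)$. These points have a unique triangulation. For small $\eta>0$, the interpolant on it has HTV at least $c/\eta$ inside the convex hull. A small cone shows that $\|y\|_X\le4\pi$.

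\section{Conclusion}
In the plane, the HTV controls the number of linear regions in an approximate sense, but not in an exact one. A number of regions proportional to $M$ suffices for any fixed relative accuracy, whatever the data, and a linear scheme already achieves a universal factor. Exact nonaffine solutions are never CPWL. We have not found the optimal power of $1/\varepsilon$, which lies between $1/2$ and $8$. The basis of Theorem \ref{Thm:Linear} comes from a separation argument, and a fast construction would be useful. Finally, we have worked on the whole plane, and the proof of Theorem \ref{Thm:Lower} relies on this.

\appendix
\section{Proof of Theorem \ref{Thm:Geometry}}\label{App:Geometry}
Two clusters are nested or disjoint, since otherwise $R_S\le r_{S'}<R_{S'}\le r_S<R_S$. Hence, there are at most $2M$ clusters. The sets
\[
Z_S=\{z:2r_S\le|z-c_S|<R_S/2\}\supset H_S
\]
are pairwise disjoint. Indeed, if $S\subsetneq S'$, then $R_S\le r_{S'}$ and $Z_S\subset D(c_{S'},\frac32r_{S'})$. If $S\cap S'=\emptyset$, then $|c_S-c_{S'}|\ge\max(R_S,R_{S'})$. We also note that
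\begin{equation}\label{Eq:HoleDist}
\delta(z)\approx|z-c_S|,\qquad z\in H_S.
\end{equation}

Give $X\times[0,2\pi)$ the product of the counting and Lebesgue measures. Let $z(x,\theta)$ be the point, if there is one, where the ray from $x$ in the direction $e_\theta$ leaves the Voronoi cell of $x$. Let $\nu$ be the image measure under this partially defined map. Then $\nu(\R^2)\le2\pi M$.

\begin{lemma}\label{Lem:Mass}
For every $Q\in\mathcal C_1$, there is a closed disc $D_Q$ with $\nu(D_Q)\ge c$. Each of its points is joined to the center of $Q$ by a path of length at most $C\ell(Q)$ on which $\delta\approx\ell(Q)$. In particular, the discs $D_Q$ have bounded overlap.
\end{lemma}

\begin{proof}
The function $\phi(w)=\max_{x\in X}(x\cdot w-|x|^2/2)$ is convex, and its gradient is $x$ on the Voronoi cell of $x$. On the Voronoi edge between $x$ and $x'$, the measure $\Delta\phi$ has density $|x-x'|$. An element $\mathrm ds$ of this edge subtends the angle $|x-x'|\dd s/(2\delta^2)$ at each of $x$ and $x'$. Thus $\nu=\delta^{-2}\Delta\phi$.

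Let $z\notin X$, $r=\delta(z)/2$, and $|z-z'|\le r/2$. Let $x$ and $x'$ be samples nearest to $z$ and $z'$. The convex function $\psi(w)=\phi(w)-x\cdot w+|x|^2/2$ is nonnegative, vanishes at $z$, and satisfies $\psi(w)\ge(x'-x)\cdot(w-z')$. Its outward derivative on $\partial D(z,r)$ is at least $\psi/r$, so
\[
\Delta\phi\big(\overline D(z,r)\big)\ge\int_0^{2\pi}\psi(z+re_\theta)\dd\theta\ge cr|x-x'|.
\]
It follows that
\begin{equation}\label{Eq:Nu}
\nu\big(\overline D(z,\delta(z)/2)\big)\ge c|x-x'|/\delta(z).
\end{equation}

Now let $z$ be the center of $Q\in\mathcal C_1$, let $x$ be a nearest sample, and put $h=\delta(z)$ and $\Lambda=2^{10}$. There is a sample $x'$ with $h/\Lambda\le|x'-x|\le\Lambda h$. Otherwise, $S=X\cap D(x,h/\Lambda)$ would have $r_S\le2h/\Lambda$ and $R_S\ge\Lambda h/2$. It would be a $1$-cluster with $Q^*\subset\{h/4\le|\cdot-c_S|\le2h\}\subset H_S$.

Travel from $z$ to $x'$, first along a circle centered at $x$ and then radially. This path has length at most $Ch$ and stays at distance at least $h/\Lambda$ from $x$. Stop at the first point where $\delta=h/(2\Lambda)$. Any sample nearest to that point is at distance at least $h/(2\Lambda)$ from $x$. Divide the stopped path into at most $C$ steps of length at most $h/(8\Lambda)$, and choose a nearest sample at each division point, starting with $x$. In some step, this sample moves by at least $ch$. Applying \eqref{Eq:Nu} to that step gives $D_Q$.
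\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Geometry}]
{\bf Item 1:} By Lemma \ref{Lem:Mass}, $\#\mathcal C_1\le C\nu(\R^2)\le CM$. If $Q\notin\mathcal C_1$, then $Q^*$ lies in the $1$-hole of some $S$. By \eqref{Eq:HoleDist}, we have $|z-c_S|\approx\ell(Q)$ on $Q^*$ and $cr_S\le\ell(Q)\le CR_S$. Thus, each $S$ accounts for at most $C$ squares of each size. If $CA^3r_S\le\ell(Q)\le R_S/(CA^3)$ with $C$ large enough, then $S$ is a $K$-cluster and $Q\notin\mathcal C_K$. This leaves at most $CK$ sizes for each of the at most $2M$ clusters.

{\bf Item 2:} Fix a $K$-cluster $S$ with $0<r_S<R_S<\infty$. All radii are measured from $c_S$. Among the $K$ dyadic annuli between the radii $Ar_S$ and $A^2r_S/2$, choose an open one, $U_1$, of least $\mu_f$-measure. Choose $U_2$ likewise between $R_S/A$ and $R_S/2$. Then $\mu_f(U_1\cup U_2)\le\mu_f(Z_S)/K$.

Let $P_j$ be given by \eqref{Eq:Poincare} on $U_j$. Let $\chi_j$ be a rescaling of a fixed smooth radial cutoff that passes from $1$ to $0$ strictly inside $U_j$. Define
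\[
h_S=\chi_2\big(\chi_1P_1+(1-\chi_1)f-P_2\big).
\]
If $S$ is a singleton, omit $U_1$ and take $\chi_1=0$. If $S=X$, omit $U_2$ and take $h_X=(1-\chi_1)(f-P_1)$.

The Hessian of $h_S$ equals that of $f$ in the region that is outside $U_1$ and inside $U_2$. It has mass at most $C\mu_f(U_j)$ on $U_j$, by \eqref{Eq:Poincare}, and it vanishes elsewhere. As the sets $Z_S$ are disjoint,
\begin{equation}\label{Eq:Split}
\HTV\Big(f-\sum_Sh_S\Big)+\sum_S\HTV(h_S)\le(1+C/K)\HTV(f).
\end{equation}

We now replace each $h_S$ by a simpler function. Put $\tilde h_X=0$. For $S\ne X$, put
\[
\tilde h_S(z)=h_S(c_S)\,\kappa_S(z)+\nabla h_S(c_S)\cdot(z-c_S)\,\chi_0(z).
\]
Here $\kappa_S$ is the truncated cone of radii $R_S/A^2$ and $R_S/A$, and $\chi_0$ is a cutoff between the radii $2r_S$ and $4r_S$. The second term is omitted for singletons. In all cases, $\tilde h_S=h_S$ on $X$.

By \eqref{Eq:4pi}, the first term has HTV at most $\frac A{A-1}\HTV(h_S)$. When $r_S>0$, the field $\nabla h_S$ is constant on $D(c_S,Ar_S)$ and has compact support. Integrating its variation along parallel lines gives $Ar_S|\nabla h_S(c_S)|\le C\,\HTV(h_S)$. The second term therefore has HTV at most $Cr_S|\nabla h_S(c_S)|\le C\,\HTV(h_S)/A$.

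Together with \eqref{Eq:Split}, this gives the required bound for $g=f-\sum_Sh_S+\sum_S\tilde h_S$. The Hessians of $h_S$ and $\tilde h_S$ are supported in $Z_S$, and both $f-h_S$ and $\tilde h_S$ are affine on $H_S$. Hence $g$ is affine on every $K$-hole.

{\bf Item 3:} Let $\mu=\sum_i\mu_{g_i}$. When $z=z(x,\theta)$ exists, let $V(x,\theta)$ be the interior of the convex hull of $x$ and $D(z,\delta(z)/10)$. Otherwise, let it be empty. We first show that these sets have bounded overlap on average.

If $w\in V(x,\theta)$, then $|w-x-re_\theta|<r/10$ for some $0<r\le|z-x|$. For $s\in[r/2,r]$, the point $x+se_\theta$ lies in the Voronoi cell of $x$, so $\delta=s$ there. This point also lies in
\[
O_w=\{w':|w'-w|\le2\delta(w),\ \delta(w')\ge\delta(w)/3\}.
\]
Integrating in polar coordinates in each Voronoi cell, we get
\[
\log2\ \sum_{x\in X}\int_0^{2\pi}\mathbf 1_{V(x,\theta)}(w)\dd\theta\le\int_{O_w}\frac{\mathrm dw'}{\delta(w')^2}\le36\pi.
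\]
Consequently,
\begin{equation}\label{Eq:Overlap}
\sum_{x\in X}\int_0^{2\pi}\mu(V(x,\theta))\dd\theta\le C\mu(\R^2).
\end{equation}

For $Q\in\mathcal C_1$, consider the pairs $(x,\theta)$ with $z(x,\theta)\in D_Q$. They form a set of measure at least $c$. Choose a pair for which $\mu(V(x,\theta))$ is at most its average over this set, and put $\xi(Q)=x$ and $V_Q=V(x,\theta)$. Then $\dist(\xi(Q),Q)\le C\ell(Q)$. By \eqref{Eq:Overlap} and the bounded overlap of the discs $D_Q$, we have $\sum_Q\mu(V_Q)\le C\mu(\R^2)$.

Let $Q'\in\mathcal W$ contain $z(x,\theta)$. The sets $V_Q$ and $Q'^*$ share a disc of radius $\ell(Q')\approx\operatorname{diam}V_Q$. Applying \eqref{Eq:Sup} on both sets yields
\[
\sum_i|(g_i-P_{Q'}g_i)(x)|\le C\big(\mu(V_Q)+\mu(Q'^*)\big).
\]
By Lemma \ref{Lem:Mass}, $Q'$ is joined to $Q$ by a chain of at most $C$ touching squares. Each square belongs to at most $C$ of these chains. We use \eqref{Eq:Touch} along the chain to replace $P_{Q'}$ by $P_Q$, and sum over $Q$ to obtain \eqref{Eq:Hardy}.
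\end{proof}

\section{Proofs of Theorem \ref{Thm:Linear} and Corollary \ref{Cor:Whitney}}\label{App:Linear}
We first show how to recover gradients linearly from prescribed directional components.

\begin{lemma}\label{Lem:Select}
Consider a finite connected planar graph with vertex set $\mathcal V$, a set $Y\subset\mathcal V$ of terminals, and unit vectors $a_t\in\R^2$, $t\in Y$. Let $G_1,\ldots,G_k:\mathcal V\to\R^2$ and $\eta>0$, and put $b_i(t)=a_t\cdot G_i(t)$. There is a linear map $L:\R^Y\to(\R^2)^{\mathcal V}$ such that $a_t\cdot Lb(t)=b(t)$ for all $b$ and $t$ and, for every edge $vv'$,
\begin{equation}\label{Eq:Select}
\sum_i|Lb_i(v)-Lb_i(v')|\le C\Big(\eta+\sum_i|G_i(v)-G_i(v')|\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $Y\neq\emptyset$. Give $(\R^2)^k$ the norm $\|u\|=\sum_i|u_i|$, and write $G=(G_i)$ and $b=(b_i)$. Give the edge $vv'$ the length $\eta+\|G(v)-G(v')\|$, and let $\rho$ be the resulting metric. Then $G$ is $1$-Lipschitz. With $\rho$ fixed, each operation below applies one and the same linear map to every $b_i$. It therefore suffices to build from $b$ a $C$-Lipschitz field that satisfies the constraints.

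Let $\alpha(t,t')=|\det(a_t,a_{t'})|$. This is the operator norm of $a_ta_t^T-a_{t'}a_{t'}^T$. If $\alpha$ vanishes identically, then $t\mapsto a_tb(t)=a_ta_t^TG(t)$ is $1$-Lipschitz on $Y$, and we apply $\mathrm{Ext}_Y$ to it. Otherwise, define the positive $1$-Lipschitz function
\[
r(v)=\min_{t,t'\in Y,\ \alpha(t,t')>0}\Big(\rho(v,t)+\frac{\rho(t,t')}{\alpha(t,t')}\Big).
\]
For a minimizing pair, let $m(v)$ solve $a_t\cdot m(v)=b(t)$ and $a_{t'}\cdot m(v)=b(t')$. Then $\|m(v)-G(t)\|\le\rho(t,t')/\alpha(t,t')$, so $\|m(v)-G(v)\|\le r(v)$.

Let $\mathcal N\subset\mathcal V$ be a maximal set whose distinct points satisfy $\rho(v,v')\ge(r(v)+r(v'))/2$. The map $m$ is $3$-Lipschitz on $\mathcal N$, so $\tilde m=\mathrm{Ext}_{\mathcal N}(m|_{\mathcal N})$ is $C$-Lipschitz. By maximality, each $v$ has some $v'\in\mathcal N$ with $\rho(v,v')\le2r(v)$, and hence $r(v')\le3r(v)$. Therefore $\|\tilde m(v)-G(v)\|\le Cr(v)$.

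On the terminals, set
\[
h(t)=a_t\big(b(t)-a_t\cdot\tilde m(t)\big)=a_ta_t^T(G-\tilde m)(t).
\]
Since $\alpha(t,t')r(t)\le\rho(t,t')$, we have
\[
\|h(t)-h(t')\|\le C\alpha(t,t')r(t)+C\rho(t,t')\le C\rho(t,t').
\]
Thus $Lb=\tilde m+\mathrm{Ext}_Yh$ is $C$-Lipschitz. The identity $a_t\cdot Lb(t)=b(t)$ holds for arbitrary data $b$, by the first formula for $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Linear}]
Let $\Gamma$ consist of the edges of $\mathcal T_1$ that lie in the squares of $\mathcal C_1$ or in squares touching them. Its size is at most $CM$. Call a linear map $T:\R^X\to\mathcal S(\Gamma)$ a \emph{scheme} if $(Ty)|_X=y$ for all $y$. We first show that, for any $f_1,\ldots,f_k\in\BH$ that are not all affine, some scheme satisfies
\begin{equation}\label{Eq:Family}
\sum_i\HTV\big(T(f_i|_X)\big)\le C_1\sum_i\HTV(f_i),
\end{equation}
with $C_1$ absolute. By Item 2 of Theorem \ref{Thm:Geometry}, we may assume that each $f_i$ is affine on each $1$-hole. Put $J=\sum_i\HTV(f_i)$.

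{\bf Step 1: A finite planar graph.} Join two squares of $\mathcal W$ when they share a segment. This graph is connected and planar, and touching squares are at most two steps apart in it. Contract each connected component $U$ of $\mathcal W\setminus\mathcal C_1$ to a single vertex. The result is a finite connected planar graph. We regard a function on its vertices as a function on $\mathcal W$ that is constant on each $U$. A \emph{link} is a pair $(Q,Q')$ of squares that share a segment, with $Q\in\mathcal C_1$.

Each component $U$ lies in a single hole $H_S$, and $P_Qf_i$ is the same affine function for all $Q\in U$. A core square $Q$ adjacent to $U$ lies in $H_S$, while $Q^*$ meets one of the at most two circles that bound $H_S$. By \eqref{Eq:HoleDist}, $\ell(Q)\approx\dist(Q,c_S)$, and both are comparable to the radius of that circle. Hence each $U$ takes part in at most $C$ links.

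{\bf Step 2: Anchors.} For $Q\in\mathcal C_1$, take $\xi(Q)$ from Item 3 of Theorem \ref{Thm:Geometry}, applied to $f_1,\ldots,f_k$. If $U$ lies in the hole of a singleton $\{x\}$, put $\xi=x$ on $U$. Otherwise, put $\xi=\xi(Q_U)$ on $U$, where $Q_U$ is a smallest core square adjacent to $U$. By Step 1, for every link $(Q,Q')$, both $\xi(Q)$ and $\xi(Q')$ are within distance $C\ell(Q)$ of $Q$.

Let $\mathrm{err}(Q)=\sum_i|(f_i-P_Qf_i)(\xi(Q))|$. On a component $U$ of the first kind, it is zero. On one of the second kind, it is at most $\mathrm{err}(Q_U)+C\sum_i|P_Qf_i-P_{Q_U}f_i|_{Q_U}$. Thus \eqref{Eq:Touch} and \eqref{Eq:Hardy} give
\begin{equation}\label{Eq:Budget}
\sum_{\text{links}}\Big(\mathrm{err}(Q)+\mathrm{err}(Q')+\sum_i|P_Qf_i-P_{Q'}f_i|_Q\Big)\le CJ.
\end{equation}

{\bf Step 3: Gradients.} For each link with distinct anchors $x=\xi(Q)$ and $x'=\xi(Q')$, attach a new leaf $t$ to $Q$. The graph remains planar. These leaves are the terminals. For labels $y$, we set
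\[
a_t=\frac{x'-x}{|x'-x|},\qquad b^y(t)=\frac{y(x')-y(x)}{|x'-x|}.
\]
Let $b_i$ correspond to $y=f_i|_X$. Define $G_i(Q)=\nabla P_Qf_i$ on squares and $G_i(t)=G_i(Q)+a_t(b_i(t)-a_t\cdot G_i(Q))$ on leaves. Then $a_t\cdot G_i(t)=b_i(t)$ and
\[
|x'-x|\,|G_i(t)-G_i(Q)|=\big|(f_i-P_Qf_i)(x')-(f_i-P_Qf_i)(x)\big|.
\]
For any field $G$ on the vertices, put
\[
\mathcal E(G)=\sum_{\text{links}}\Big(\ell(Q)\,|G(Q)-G(Q')|+|x'-x|\,|G(t)-G(Q)|\Big),
\]
where the second term is absent if $x=x'$. By \eqref{Eq:Budget}, $\s um_i\mathcal E(G_i)\le CJ$. Lemma \ref{Lem:Select}, with $\eta$ small enough, gives a linear $L$ with $\sum_i\mathcal E(Lb_i)\le CJ$.

{\bf Step 4: The interpolant.} For arbitrary labels $y$, let $G=Lb^y$ and
\[
\Pi_Q(z)=y(\xi(Q))+G(Q)\cdot(z-\xi(Q)),\qquad Q\in\mathcal W.
\]
On a link, $(\Pi_{Q'}-\Pi_Q)(x')$ vanishes if $x=x'$, and equals $(G(t)-G(Q))\cdot(x'-x)$ otherwise. Therefore $\sum_{\text{links}}|\Pi_Q-\Pi_{Q'}|_Q\le C\mathcal E(G)$.

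For each node $z$ of $\mathcal T_1$, fix a square $Q\ni z$ and give the node the value $\Pi_Q(z)$. Let $Ty$ be the function that is affine on each triangle and takes these values. It equals $\Pi_Q$ on each square $Q$ that does not touch the core. In particular, near a sample $x$, it is an affine function with value $y(x)$ at $x$. So $T$ is a scheme.

For an edge $e\subset Q$ of $\mathcal T_1$, we apply \eqref{Eq:Edge} with $P=\Pi_Q$. The right-hand side is controlled by the links within a bounded number of steps from $Q$. Summing over $e$ gives $\HTV(Ty)\le C\mathcal E(Lb^y)$, and \eqref{Eq:Family} follows.

{\bf Step 5: One scheme for all labels.} Write $\R^X=W_0\oplus W$, where $W_0$ consists of the restrictions of affine functions. On $W_0$, we use any linear choice of affine interpolant. If $W=\{0\}$, we are done. Otherwise, $\|\cdot\|_X$ is a norm on $W$. Choose nonzero $y^1,\ldots,y^k\in W$ of norm less than $2$ whose convex hull contains the unit ball, and interpolants $f_i$ with $\HTV(f_i)\le2$. The set
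\[
\mathcal K=\{u\in\R^k:\text{ some scheme has }\HTV(Ty^i)\le u_i\text{ for all }i\}
\]
is nonempty and convex. Suppose that it misses $(-\infty,3C_1)^k$. By separation, there is a probability vector $(\lambda_i)$ with $\sum_i\lambda_iu_i\ge3C_1$ on $\mathcal K$. This contradicts \eqref{Eq:Family} for the family $(\lambda_if_i)$. Hence, one scheme has $\HTV(Ty^i)\le3C_1$ for all $i$. By convexity, it satisfies $\HTV(Ty)\le3C_1\|y\|_X$ on $W$. We use this scheme on $W$, and let $\varphi_m$ be the image of the $m$th unit vector under the combined map.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Whitney}]
Since functions in $\BH$ are continuous, we may assume that $\Sigma$ is closed. We may also assume that it has at least two points. Let $X_n$ be increasing finite sets whose union $X_\infty$ is dense in $\Sigma$. Let $F_n$ be the interpolant of $f|_{X_n}$ from Theorem \ref{Thm:Linear}. If $\Sigma$ lies on a line, subtract from $F_n$ an affine function that vanishes on this line, so that $F_n$ vanishes at a fixed point off the line.

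By \eqref{Eq:Sup} and \eqref{Eq:Poincare}, the sequence $(F_n)$ is locally bounded and precompact in $L_{1,\rm loc}$. Let $F$ be its limit along a fixed free ultrafilter. It depends linearly on $f|_\Sigma$, and $\HTV(F)\le C\,\HTV(f)$ by lower semicontinuity.

Let $\sigma$ be the weak* limit of $\mu_{F_n-F}$ along the same ultrafilter. By \eqref{Eq:Sup},
\[
|(F_n-F)(x)|\le C\mu_{F_n-F}(D(x,r))+Cr^{-2}\|F_n-F\|_{L_1(D(x,r))}.
\]
We pass to the limit in $n$ and then let $r\to0$. This gives $|(f-F)(x)|\le C\sigma(\{x\})$ for $x\in X_\infty$, so
\[
\sum_{x\in X_\infty}|(f-F)(x)|\le C\,\HTV(f).
\]
By continuity, $f=F$ at every nonisolated point of $\Sigma$. Each isolated point $x$ belongs to $X_\infty$. We add to $F$ a cone centered at $x$, of height $(f-F)(x)$ and radius $\dist(x,\Sigma\setminus\{x\})$. The series of these cones converges uniformly, is linear in $f|_\Sigma$, and has HTV at most $C\,\HTV(f)$.
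\end{proof}

\section{Proof of Theorem \ref{Thm:Eps}}\label{App:Eps}
\begin{proof}
It suffices to obtain the factor $1+C\varepsilon$ when $\varepsilon\le1/16$ is a power of $1/2$. Take $K=1/\varepsilon$, let $g$ be given by Item 2 of Theorem \ref{Thm:Geometry}, and put $\mu=\mu_g$.

{\bf Step 1: Smoothing.} Let $(\theta_Q)_{Q\in\mathcal W}$ be a smooth nonnegative partition of unity on $\R^2\setminus X$, with $\operatorname{supp}\theta_Q\subset2Q$ and $|\nabla^j\theta_Q|\le C\ell(Q)^{-j}$ for $j\le3$. Let $\rho_Q$ be a standard even mollifier of radius $\varepsilon\ell(Q)$. Set $g_Q=g*\rho_Q$ and $u=\sum_Q\theta_Qg_Q$. The values of $u$ on $2Q$ depend only on those of $g$ on $3Q$, and affine functions are reproduced. In particular, $u=g$ on $2Q$ if $Q\notin\mathcal C_K$.

Since $\sum_Q\theta_Q=1$, the product rule gives
\[
\|\He\{u\}\|_{S_1}\le\sum_Q\Big(\theta_Q\,(\mu*\rho_Q)+C|\nabla\theta_Q|\,|\nabla(g_Q-g)|+C|\nabla^2\theta_Q|\,|g_Q-g|\Big).
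\]
For $j=0,1$, we have $\|\nabla^j(g_Q-g)\|_{L_1(2Q)}\le C(\varepsilon\ell(Q))^{2-j}\mu(Q^*)$. Moreover, $|\theta_Q*\rho_Q-\theta_Q|\le C\varepsilon\mathbf 1_{Q^*}$, so $\sum_Q\theta_Q*\rho_Q\le1+C\varepsilon$. Hence
\begin{equation}\label{Eq:Smooth}
\int\|\He\{u\}\|_{S_1}\le(1+C\varepsilon)\HTV(g).
\end{equation}
Subtracting the affine function of \eqref{Eq:Poincare} on $Q^*$ and differentiating three times, we also get
\begin{equation}\label{Eq:Third}
\int_{2Q}|\nabla^3u|\le\frac{C\mu(Q^*)}{\varepsilon\,\ell(Q)}.
\end{equation}

{\bf Step 2: Directional corrections.} Let $I$ denote nodal interpolation on $\mathcal T_{\varepsilon^3}$. Split each $Q\in\mathcal C_K$ into closed square \emph{blocks} $B$ of side $\varepsilon^2\ell(Q)$. We apply \eqref{Eq:Sup} around each tile and use \eqref{Eq:Edge}. For smooth $w$, this gives
\begin{equation}\label{Eq:Interp}
\mu_{Iw}(B)\le C\int_{2B}\|\He\{w\}\|_{S_1}.
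\end{equation}
For a unit vector $e$, put $q_e(z)=(e\cdot z)^2/2$. We construct a CPWL function $\beta_{B,e}$, supported in the interior of $B$, such that
\begin{equation}\label{Eq:Bubble}
\mu_{Iq_e+\beta_{B,e}}(B)\le(1+C\varepsilon)|B|.
\end{equation}

Rescale so that the tiles of $B$ have side $1$ and $B$ has side $1/\varepsilon$. Let $r_e(z)=\omega(e\cdot z)$, where $\omega$ is the linear spline that interpolates $t^2/2$ at the integers. The function $r_e-Iq_e$ and its gradient are bounded on $B$ by an absolute constant $C_2$. Let $\psi(z)=C_2(\dist(z,\R^2\setminus B)-1)_+$, and define
\[
\beta_{B,e}=\max\{-\psi,\min\{r_e-Iq_e,\psi\}\}.
\]
This function is $C$-Lipschitz, and in each tile its creases lie on at most $C$ lines. The part of $B$ within distance $2$ of $\partial B$ thus contributes at most $C/\varepsilon$ to \eqref{Eq:Bubble}. On the rest of $B$, we have $Iq_e+\beta_{B,e}=r_e$. Its creases are parallel lines with unit spacing and unit jump, of total length at most $|B|+C/\varepsilon$. This proves \eqref{Eq:Bubble}.

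{\bf Step 3: The interpolant.} Fix a set $\mathcal D$ of $O(\varepsilon^{-1/2})$ directions with angular gaps at most $\sqrt\varepsilon$. The curve $\theta\mapsto e_\theta e_\theta^T$ is smooth, so it stays within $C\varepsilon$ of its chords between consecutive directions. Let $A_B$ be the mean of $\He\{u\}$ on $B$. Diagonalizing $A_B$, we find coefficients with
\[
\sum_{e\in\mathcal D}|\lambda_{B,e}|\le\|A_B\|_{S_1},\qquad\Big\|A_B-\sum_{e\in\mathcal D}\lambda_{B,e}\,ee^T\Big\|_{S_1}\le C\varepsilon\|A_B\|_{S_1}.
\]
Set $F=Iu+\sum_{B,e}\lambda_{B,e}\beta_{B,e}$. Outside the union of the core squares, $F=g$ is locally affine. In particular, $F$ extends continuously to $X$, where it agrees with $f$. In a neighborhood of a block $B$,
\[
F=I\Big(u-\sum_e\lambda_{B,e}q_e\Big)+\sum_e\lambda_{B,e}(Iq_e+\beta_{B,e}).
\]
By \eqref{Eq:Interp}, \eqref{Eq:Bubble}, and Poincar\'e's inequality for $\He\{u\}$ on $2B$,
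\[
\mu_F(B)\le(1+C\varepsilon)\int_B\|\He\{u\}\|_{S_1}+C\varepsilon^2\ell(Q)\int_{2B}|\nabla^3u|.
\]
We sum over the blocks and use \eqref{Eq:Smooth} and \eqref{Eq:Third}. This gives $\HTV(F)\le(1+C\varepsilon)\HTV(f)$.

{\bf Step 4: The mesh.} Let $\Gamma_\varepsilon$ be the overlay of the edges of $\mathcal T_{\varepsilon^3}$ in the core with the creases of all $\beta_{B,e}$, $e\in\mathcal D$. It does not depend on $f$, and $F\in\mathcal S(\Gamma_\varepsilon)$. There are at most $CM/\varepsilon$ core squares, each with $\varepsilon^{-6}$ tiles. In each tile, the mesh lies on at most $C\varepsilon^{-1/2}$ lines, which create at most $C/\varepsilon$ vertices and edges. The total size is at most $CM\varepsilon^{-8}$.
\end{proof}

\section{Proof of Theorem \ref{Thm:Lower}}\label{App:Lower}
\begin{proof}
In both items, we may assume that $\HTV(g)<\infty$. Then all creases are bounded, and $g$ is affine outside a compact set.

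{\bf Item 1:} Let $v$ be an extreme point of the convex hull of the creases. The creases at $v$ have directions $\theta_1<\cdots<\theta_n$ with $\theta_n-\theta_1<\pi$. Let $s_j\ne0$ be the jumps of the normal derivative, positive for convex creases. The gradient jumps around $v$ add up to zero, so $\sum_js_j\sin(\theta_j-\beta)=0$ for all $\beta$. If the sequence $(s_j)$ changed sign at most once, some $\beta$ would give all the terms the same strict sign. There are thus at least two sign changes, and two consecutive creases of opposite signs make an angle $\gamma<\pi/2$.

Use polar coordinates about $v$. After a rotation and a change of sign, the crease $\theta=0$ is convex and the crease $\theta=\gamma$ is concave. On $[0,\gamma]$, let $k(\theta)=\cos\gamma/\cos(2\theta-\gamma)$. The curve $k(\theta)e_{2\theta}$ is the chord from $e_0$ to $e_{2\gamma}$, so
\[
k(0)=k(\gamma)=1,\qquad\int_0^\gamma\sqrt{k'^2+4k^2}\dd\theta=2\sin\gamma<2.
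\]
For small $\eta>0$, put $b=\frac2\eta\int_0^\gamma k$. Define $u=b(1+\theta/\eta)$ on $(-\eta,0)$, $u=-k$ on $(0,\gamma)$, and $u=0$ elsewhere. Since $\int u=0$, there is a continuous periodic $W(\theta)$ with $W'=u$.

Off the two creases, the Hessian of $W$ has Schatten-$1$ norm $r^{-2}\sqrt{u'^2+4u^2}$. The normal derivative of $W$ jumps by $-(1+b)/r$ at $\theta=0$, by $1/r$ at $\theta=\gamma$, and nowhere else. Both jumps have the sign opposite to those of $g$.

Let $w=\chi(\log r)W(\theta)$. Here $\chi\ge0$ is smooth, equals $1$ on an interval of length $L$, and falls to zero by fixed transitions at both ends. We place the support of $w$ in a punctured disc about $v$ that is small enough to contain no sample and no other vertex. For small $t>0$, scale invariance gives
\[
\HTV(g+tw)-\HTV(g)=t\,(L\Theta+O(1)),
\]
where $O(1)$ is independent of $L$ and
\begin{align*}
\Theta&=\int_{-\eta}^0\sqrt{u'^2+4u^2}\dd\theta+2\sin\gamma-(1+b)-1\\
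&\le b\sqrt{1+4\eta^2}-b+2\sin\gamma-2\ \le\ 4\eta\int_0^\gamma k+2\sin\gamma-2.
\end{align*}
Choose $\eta$ so that $\Theta<0$, then $L$ large, and then $t$ small. We obtain $g+tw=g$ on $X$ and
\[
\HTV_p(g+tw)\le\HTV(g+tw)<\HTV(g)=\HTV_p(g).
\]

{\bf Item 2:} Let $\sigma$ be the restriction of $\mu_g$ to the concave creases. The measure $\Delta g$ has total mass zero, so $\HTV(g)=2\sigma(\R^2)$. We need three estimates.

(a) \emph{If $g$ vanishes at the corners of a square $Q$, then the mean of $g_+$ on $Q$ is at most $C\sigma(Q)$.} Let $a$ be a corner. For almost every $z\in Q$,
\[
g_+\Big(\frac{a+z}2\Big)\le\frac12g_+(z)+\frac12\sum_w|w-a|\,|\text{jump of }\nabla g\text{ at }w|,
\]
where $w$ runs over the crossings of the segment $(a,z)$ with concave creases. For $z$ uniform in $Q$, an element $\mathrm ds$ at $w$ is crossed with probability at most $\mathrm ds/|w-a|$. If the corner is also chosen uniformly, then $(a+z)/2$ is uniform in $Q$. Taking expectations proves (a).

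(b) \emph{The value $g(z)$ is at most the mean of $g_+$ on $D(z,r)$ plus $\sigma(D(z,r))/2\pi$.} For a smooth function, the mean on $\partial D(z,s)$ minus the value at $z$ is $1/2\pi$ times the integral over $D(z,s)$ of the tangential entry of the Hessian. We apply this to mollifications of $g$ and average over $s<r$.

(c) \emph{Suppose that $g(0)=1$ and that $g\le h<1$ on $\partial D(0,r)$. If $n$ creases have an endpoint in $D(0,r)$, then}
\begin{equation}\label{Eq:Polygon}
\sigma(D(0,r))\ge(1-h)(2\pi+c/n^2).
\end{equation}
For all but finitely many $t\in(h,1)$, the component of $\{g>t\}$ that contains $0$ has a simple polygon in $D(0,r)$ as its outer boundary. Each corner lies on a different crease, whose higher endpoint belongs to the component. There are thus at most $n$ corners. The convex corners lie on concave creases, and their exterior angles add up to at least $2\pi$.

Consider a convex corner with exterior angle $\alpha\in(0,\pi)$. Let $s>0$ be the slope of $g$ along the crease. The two gradients make angles $\beta_1,-\beta_2\in(-\pi/2,\pi/2)$ with the ascending direction of the crease, and $\beta_1+\beta_2=\alpha$. The jump of the gradient therefore has size
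\[
s(\tan\beta_1+\tan\beta_2)=\frac{s\sin\alpha}{\cos\beta_1\cos\beta_2}\ge2s\tan\frac\alpha2\ge s\Big(\alpha+\frac{\alpha^3}{12}\Big).
\]
Arc length along the crease is $\mathrm dt/s$. Summing over the convex corners and integrating in $t$ proves \eqref{Eq:Polygon}.

We now define a group of samples. Let $J\ge4$ be even, and put $D_j=D(0,4^j)$. Place the label $1$ at the origin. Place the label $0$ at the corners of all the Whitney squares of $\R^2\setminus\{0\}$ that meet $D_J\setminus D_0$. This uses at most $CJ$ points. For a CPWL interpolant $g$, set
\[
e=\sigma(D_J)-2\pi,\qquad\tau_j=\sigma(D_J\setminus D_j),\qquad h_j=\max_{\partial D_j}g_+.
\]
Let $1\le j<J$. By (a), and by (b) with $r=4^j/2$, we have $h_j\le C(\tau_{j-1}-\tau_{j+1})$. By \eqref{Eq:Polygon}, we have $\tau_j\le e+2\pi h_j$; this is trivial if $h_j\ge1$. Hence $\tau_{j+1}-e\le C(\tau_{j-1}-\tau_{j+1})$. Equivalently,
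\[
\tau_{j+1}-e\le q\,(\tau_{j-1}-e)
\]
for an absolute $q\in(0,1)$. As $\tau_0-e\le2\pi$, we can fix $J\le C\log(1/\varepsilon)$ so that $0\le\tau_{J-2}\le e+\varepsilon$. Then $h_{J-1}\le C(e+\varepsilon)$.

Suppose that $e\le20\varepsilon$. For small $\varepsilon$, we have $h_{J-1}\le C\varepsilon<1/2$, and \eqref{Eq:Polygon} on $D_{J-1}$ gives $n^{-2}\le C\varepsilon$. So at least $c/\sqrt\varepsilon$ creases have an endpoint in $D_J$.

Finally, take $m\ge cM/\log(1/\varepsilon)$ widely separated translates of this group. One small cone per group shows that $\|y\|_X\le4\pi m$. The hypothesis on $g$ gives $\sigma(\R^2)\le2\pi m(1+\varepsilon)$. The nonnegative numbers $e+\varepsilon$ therefore have mean at most $(2\pi+1)\varepsilon$ over the groups, and at least half of the groups have $e\le20\varepsilon$. Thus $g$ has at least $cm/\sqrt\varepsilon$ creases, and at least a third as many regions.
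\end{proof}

\begin{thebibliography}{99}
\bibitem{KW} G. Kimeldorf and G. Wahba, ``Some results on Tchebycheffian spline functions,'' \emph{J. Math. Anal. Appl.}, vol. 33, 1971.
\bibitem{ACU} S. Aziznejad, J. Campos, and M. Unser, ``Measuring complexity of learning schemes using Hessian-Schatten total variation,'' arXiv:2112.06209, 2021.
\bibitem{MvdG} E. Mammen and S. van de Geer, ``Locally adaptive regression splines,'' \emph{Ann. Statist.}, vol. 25, 1997.
\bibitem{ABC} L. Ambrosio, C. Brena, and S. Conti, ``Functions with bounded Hessian-Schatten variation: density, variational and extremality properties,'' arXiv:2302.12554, 2023.
\bibitem{CAU} J. Campos, S. Aziznejad, and M. Unser, ``Learning of continuous and piecewise-linear functions with Hessian total-variation regularization,'' \emph{IEEE Open J. Signal Process.}, vol. 3, 2022.
\bibitem{PGU} M. Pourya, A. Goujon, and M. Unser, ``Delaunay-triangulation-based learning with Hessian total-variation regularization,'' \emph{IEEE Open J. Signal Process.}, vol. 4, 2023.
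\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, ``On representer theorems and convex regularization,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
\bibitem{BC} K. Bredies and M. Carioni, ``Sparsity of solutions for variational inverse problems with finite-dimensional data,'' \emph{Calc. Var. Partial Differential Equations}, vol. 59, 2020.
\bibitem{AABU} L. Ambrosio, S. Aziznejad, C. Brena, and M. Unser, ``Linear inverse problems with Hessian-Schatten total variation,'' arXiv:2210.04077, 2022.
\bibitem{Israel} A. Israel, ``A bounded linear extension operator for $L^{2,p}(\R^2)$,'' \emph{Ann. of Math.}, vol. 178, 2013.
\bibitem{Shv} P. Shvartsman, ``Sobolev $L^2_p$-functions on closed subsets of $\R^2$,'' \emph{Adv. Math.}, vol. 252, 2014.
\bibitem{FIL} C. Fefferman, A. Israel, and G. K. Luli, ``Sobolev extension by linear operators,'' \emph{J. Amer. Math. Soc.}, vol. 27, 2014.
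\bibitem{CI} J. Carruth and A. Israel, ``The Sobolev extension problem on trees and in the plane,'' arXiv:2406.12097, 2024.
\bibitem{Planar} ``Planar Sobolev extension and trace,'' arXiv:2612.16956, 2026.
\bibitem{Peetre} J. Peetre, ``A counterexample connected with Gagliardo's trace theorem,'' \emph{Comment. Math.}, Special Issue 2, 1979.
\bibitem{BS} Y. Brudnyi and P. Shvartsman, ``The Whitney problem of existence of a linear extension operator,'' \emph{J. Geom. Anal.}, vol. 7, 1997.
\bibitem{Moitra} A. Moitra, ``Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size,'' in \emph{Proc. FOCS}, 2009.
\bibitem{MM} K. Makarychev and Y. Makarychev, ``Metric extension operators, vertex sparsifiers and Lipschitz extendability,'' in \emph{Proc. FOCS}, 2010.
\bibitem{BEG} M. Bern, D. Eppstein, and J. Gilbert, ``Provably good mesh generation,'' \emph{J. Comput. System Sci.}, vol. 48, 1994.
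\bibitem{Michell} A. G. M. Michell, ``The limits of economy of material in frame-structures,'' \emph{Philos. Mag.}, vol. 8, 1904.
\bibitem{Demengel} F. Demengel, ``Fonctions \`a hessien born\'e,'' \emph{Ann. Inst. Fourier}, vol. 34, 1984.
\bibitem{LN} J. R. Lee and A. Naor, ``Extending Lipschitz functions via random metric partitions,'' \emph{Invent. Math.}, vol. 160, 2005.
\end{thebibliography}
\end{document}
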